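\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EST}{\mathcal{E}}
\newcommand{\CE}{\mu^{\mathcal{E}}}
\newcommand{\dWas}{d_{\mathrm{Was}}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A direct proof of sub-optimality bounds for certainty equivalent policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A certainty equivalent policy controls a partially observed system by feeding
a state estimate to an optimal state-feedback policy. Bozkurt, Mahajan, Nayyar,
and Ouyang bounded the sub-optimality of such policies, for arbitrary estimators
and under state abstraction, by showing that the estimate is an approximate
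information state. We give a short, self-contained proof of their theorem. It
consists of one pointwise inequality and one telescoping sum, taken along the
true state rather than along the estimate. The resulting bound is never larger
than theirs. Without abstraction, the same argument removes one of their error
terms, and we present an example in which the remaining bound is attained.
\end{abstract}

\section{Introduction}
A controller that relies on noisy or intermittent measurements must act without
knowing the state of its plant. Partially observable Markov decision processes
(POMDPs) are the usual model for this situation. They can be solved by dynamic
programming over posterior distributions~\cite{Astrom}, but the problem is
PSPACE-hard even for finite models~\cite{PT}. A common alternative is to solve
the fully observed Markov decision process (MDP), or a smaller abstraction of
it, and to apply its optimal policy $\pi$ to an estimate $\EST_t(h_t)$ computed
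from the history $h_t$. This gives the \emph{certainty equivalent} policy
\begin{equation}\label{eq:CE}
  \CE_t(h_t)=\pi_t(\EST_t(h_t)).
\end{equation}

Bozkurt et al.~\cite[Theorem~2]{BMNO} bounded the sub-optimality of
\eqref{eq:CE} in terms of the estimation error and the smoothness of the model.
A revision~\cite{BMNOrev} allows the bound to depend on the history. Their
proof, which is the only one we know of, shows that the estimate is an
approximate information state (AIS). To do so, it constructs the conditional
laws of the next estimate and of the next abstract state. It compares these with
the abstract dynamics using a coupling, the triangle inequality, and the
convexity of the Wasserstein distance. It then invokes the AIS approximation
theorem~\cite[Theorem~9]{AIS}, which rests on a dynamic program over histories.

In this paper, we show that the evolution of the estimate need not be analyzed
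at all. We telescope the value function of the abstract MDP along the
\emph{true} state, whose dynamics are part of the model. The cost of any policy
then becomes a sum of one-step terms, and a single pointwise inequality bounds
all of them.

The ingredients are familiar. The telescoping identity underlies potential-based
reward shaping~\cite{NHR} and the performance difference lemma~\cite{KL}; Xie and
Jiang~\cite{XJ} apply it to policies that are greedy for an approximate
action-value function. Bounding a POMDP by its fully observed counterpart is
classical (see~\cite{Hauskrecht}) and is an instance of information
relaxation~\cite{BSS}. The closest argument we know is that of
Kim~\cite[Theorem~1]{Kim}, who uses telescoping to bound the loss from applying
an optimal \emph{belief}-feedback policy to an approximate belief, with the
error measured along the implemented policy. That result assumes regularity of
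the optimal action-value function of the POMDP, which is not assumed here.
Finally, our Lemma~\ref{lem:key} is a scalar form of the averaging step in
\cite[Lemmas~2 and~3]{BMNO}, and we use concavity as it is used there. None of
these results is invoked in our proofs.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of~\cite{BMNO}, and its revised
form~\cite{BMNOrev}, with the same constants and no additional assumptions. The
proof uses no AIS theory, no dynamic program for the POMDP, and neither the
convexity nor the triangle inequality of the Wasserstein distance.
\item The proof shows that only the estimation errors incurred by the certainty
equivalent policy matter. Without abstraction, it also yields a smaller bound,
which is attained for every horizon.
\end{itemize}

Sec.~\ref{sec:model} contains the model and the statements, and
Sec.~\ref{sec:examples} contains two examples. The proof is in
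Sec.~\ref{sec:analysis} and does not depend on the examples.
Sec.~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
Random variables are written in uppercase and their values in lowercase. The
Lipschitz constant $\Lip(f)$ may be infinite, and we set $0\cdot\infty=0$. On a
space with metric $d$, the Wasserstein-1 distance $\dWas(\nu,\nu')$ is the
infimum of $\E[d(X,X')]$ over couplings $(X,X')$ of $\nu$ and $\nu'$. For
bounded measurable $f$,
\begin{equation}\label{eq:was}
  \Bigl|\int f\,d\nu-\int f\,d\nu'\Bigr|\le\Lip(f)\,\dWas(\nu,\nu').
\end{equation}
To see this, take expectations in $|f(X)-f(X')|\le\Lip(f)\,d(X,X')$ and then the
infimum over couplings. (If $\Lip(f)=\infty$, only the case $\dWas(\nu,\nu')=0$
needs checking, and then $\nu=\nu'$.)

\section{System model and the main results}\label{sec:model}
We work with the model of~\cite{BMNO}. A POMDP with horizon $T$ has states
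$S_t\in\mathcal S$, observations $Y_t\in\mathcal Y$, and actions
$A_t\in\mathcal A$. All spaces are Borel spaces and all maps are measurable.
The law of $(S_1,Y_1)$ is given. Conditioned on all states, observations, and
actions up to time $t$, the pair $(S_{t+1},Y_{t+1})$ has law
$P_t(\cdot\,|S_t,A_t)$. The per-step costs $c_t(s,a)$ are bounded.

A policy $\mu$ chooses $A_t=\mu_t(H_t)$, where $H_t=(Y_{1:t},A_{1:t-1})$ is the
history. Its cost-to-go and the optimal cost-to-go are
\begin{align*}
  W^\mu_t(h_t)&=\E^\mu\Bigl[\sum_{\tau=t}^T c_\tau(S_\tau,A_\tau)\Bigm|h_t\Bigr],\\
  W_t(h_t)&=\inf_\mu W^\mu_t(h_t).
\end{align*}
Conditioning on $h_t$ has its usual meaning: $S_t$ is drawn from its posterior
distribution given $h_t$, and the system is run under $\mu$ from time $t$. The
posteriors are those of the Bayes recursion, which does not involve the policy
\cite{Astrom}, \cite[Ch.~10]{BS}.

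\subsection{Certainty equivalent policies using state abstraction}
Let $(\tilde{\mathcal S},d)$ be a metric space of abstract states and let
$\phi\colon\mathcal S\to\tilde{\mathcal S}$. Write $P^\phi_t(\cdot\,|s,a)$ for the
law of $\phi(S_{t+1})$ given $S_t=s$ and $A_t=a$. Let $\lambda^c$ and $\lambda^P$
be stochastic kernels from $\tilde{\mathcal S}$ to $\mathcal S$ such that
$\lambda^c(\cdot\,|z)$ and $\lambda^P(\cdot\,|z)$ give probability one to
$\phi^{-1}(z)$ for every $z$. The abstract MDP has cost and dynamics
\begin{align*}
  \tilde c_t(z,a)&=\int c_t(s',a)\,\lambda^c(ds'|z),\\
  \tilde P_t(\cdot\,|z,a)&=\int P^\phi_t(\cdot\,|s',a)\,\lambda^P(ds'|z).
\end{align*}
If $\phi$ is the identity, this is simply the fully observed MDP. The optimal
value functions of the abstract MDP are given by $V_{T+1}=0$ and
\begin{align*}
  Q_t(z,a)&=\tilde c_t(z,a)+\int V_{t+1}(z')\,\tilde P_t(dz'|z,a),\\
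  V_t(z)&=\inf_{a\in\mathcal A}Q_t(z,a).
\end{align*}
Throughout, every term that involves $V_{T+1}$ is read as zero.

\begin{assumption}\label{ass:selection}
For each $t$, there is a measurable $\pi_t\colon\tilde{\mathcal S}\to\mathcal A$
with $Q_t(z,\pi_t(z))=V_t(z)$ for all $z$.
\end{assumption}

This is what the measurable selection assumption of~\cite{BMNO} provides. It
makes each $V_t$ measurable, and $V_t$ is bounded because the costs are. Fix any
such optimal policy $\pi$ and any estimators $\EST_t$ that map histories to
$\tilde{\mathcal S}$, and define $\CE$ by~\eqref{eq:CE}.

\begin{assumption}\label{ass:smooth}
There are concave, non-decreasing $F^c_t,F^P_t\colon[0,\infty)\to[0,\infty)$
such that, for all $s,s',a$,
\begin{align*}
  |c_t(s,a)-c_t(s',a)|&\le F^c_t\bigl(d(\phi(s),\phi(s'))\bigr),\\
  \dWas\bigl(P^\phi_t(\cdot|s,a),P^\phi_t(\cdot|s',a)\bigr)
    &\le F^P_t\bigl(d(\phi(s),\phi(s'))\bigr).
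\end{align*}
The first inequality is required for $t\le T$ and the second for $t<T$.
\end{assumption}

\begin{assumption}\label{ass:error}
For all $t$ and $h_t$, the estimation error
\[
  \eta_t(h_t)=\E\bigl[d(\phi(S_t),\EST_t(h_t))\bigm|h_t\bigr]
\]
is finite.
\end{assumption}

\subsection{Sub-optimality bounds}
Let $L_t=\Lip(V_t)$, so that $L_{T+1}=0$. The theorem that we reprove is the
following.

\begin{theorem}[{Bozkurt et al.~\cite[Theorem~2]{BMNO}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:selection} and~\ref{ass:smooth} hold and that
$\bar\eta_t=\sup_{h_t}\eta_t(h_t)$ is finite for all $t$. Let
$\varepsilon_t=F^c_t(\bar\eta_t)$, $\delta_t=F^P_t(\bar\eta_t)+\bar\eta_{t+1}$, and
\[
  \alpha_t=\varepsilon_t+\sum_{\tau=t}^{T-1}
  \bigl[\delta_\tau L_{\tau+1}+\varepsilon_{\tau+1}\bigr].
\]
Then $W^{\CE}_t(h_t)-W_t(h_t)\le2\alpha_t$ for all $t$ and $h_t$.
\end{theorem}

Taking $\phi$ to be the identity gives \cite[Theorem~1]{BMNO}. Our proof passes
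through a more precise statement. Define
\[
  G_t(x)=F^c_t(x)+L_{t+1}F^P_t(x)
\]
and
\begin{align*}
  \gamma_t(h_t)&=G_t(\eta_t(h_t))+\sum_{\tau=t+1}^T G_\tau(0),\\
  \beta_t(h_t)&=G_t(\eta_t(h_t))\\
  &\quad+\sum_{\tau=t+1}^T\E^{\CE}\bigl[G_\tau(\eta_\tau(H_\tau))
     +L_\tau\eta_\tau(H_\tau)\bigm|h_t\bigr].
\end{align*}
Since $G_\tau$ is non-decreasing, $\gamma_t\le\beta_t$.

\begin{theorem}\label{thm:sandwich}
Under Assumptions~\ref{ass:selection}--\ref{ass:error}, for all $t$ and $h_t$,
\begin{align}
  W_t(h_t)&\ge V_t(\EST_t(h_t))-\gamma_t(h_t),\label{eq:lower}\\
  W^{\CE}_t(h_t)&\le V_t(\EST_t(h_t))+\beta_t(h_t).\label{eq:upper}
\end{align}
In particular, $W^{\CE}_t-W_t\le\beta_t+\gamma_t\le2\beta_t$.
\end{theorem}

Theorem~\ref{thm:sandwich} also contains the history-dependent bound of
\cite[Theorem~2]{BMNOrev}. That result assumes in addition that $W_t$ is
measurable and satisfies a dynamic program, which we do not need.

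\begin{corollary}\label{cor:history}
Under Assumptions~\ref{ass:selection}--\ref{ass:error}, let $\hat\alpha_t$ be
measurable functions of the history, with values in $[0,\infty]$, such that
$\hat\alpha_T(h_T)\ge F^c_T(\eta_T(h_T))$ and, for $t<T$,
\begin{multline*}
  \hat\alpha_t(h_t)\ge G_t(\eta_t(h_t))\\
  +\sup_{a\in\mathcal A}\E\bigl[L_{t+1}\eta_{t+1}(H_{t+1})
  +\hat\alpha_{t+1}(H_{t+1})\bigm|h_t,a\bigr].
\end{multline*}
Then $W^{\CE}_t(h_t)-W_t(h_t)\le2\hat\alpha_t(h_t)$.
\end{corollary}
\begin{proof}
Choosing $a=\CE_t(h_t)$ and iterating gives $\hat\alpha_t\ge\beta_t$.
\end{proof}

When the abstraction loses nothing, the terms $L_\tau\eta_\tau$ can be dropped.

\begin{proposition}\label{prop:exact}
Let Assumptions~\ref{ass:selection}--\ref{ass:error} hold. If $\phi$ is the
identity, or if $F^c_\tau(0)=F^P_\tau(0)=0$ for all $\tau$, then
\[
  W^{\CE}_t(h_t)-W_t(h_t)\le
  2\sum_{\tau=t}^T\E^{\CE}\bigl[G_\tau(\eta_\tau(H_\tau))\bigm|h_t\bigr].
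\]
Hence, in these cases, Theorem~\ref{thm:main} holds with
$\delta_t=F^P_t(\bar\eta_t)$.
\end{proposition}

\section{Illustrative examples}\label{sec:examples}
We first revisit an example from~\cite{BMNO} and then show that
Proposition~\ref{prop:exact} can hold with equality.

\subsection{Bounded observation noise}\label{sec:bounded}
\subsubsection{System model}
Let $\phi$ be the identity, $\mathcal Y=\mathcal S$, and $d(S_t,Y_t)\le r$.
Suppose that Assumptions~\ref{ass:selection} and~\ref{ass:smooth} hold with
$F^c_t(x)=L^c_tx$ and $F^P_t(x)=L^P_tx$.

\subsubsection{Certainty equivalent policy}
The controller trusts its latest measurement, so $\CE_t(h_t)=\pi_t(y_t)$.

\subsubsection{Sub-optimality bound}
Since $\eta_t\le r$, Proposition~\ref{prop:exact} gives
\begin{equation}\label{eq:noise}
  W^{\CE}_t(h_t)-W_t(h_t)\le2r\sum_{\tau=t}^T\bigl[L^c_\tau+L^P_\tau L_{\tau+1}\bigr].
\end{equation}
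The bound in \cite[Sec.~III-A]{BMNO} has $1+L^P_\tau$ in place of $L^P_\tau$.

\subsection{A biased sensor}
\subsubsection{System model}
Fix $0\le\rho<1$ and $0<r\le(1-\rho)/(1+\rho)$. Let
$\mathcal S=\mathcal Y=[-1,1]$, $\mathcal A=\{-1,1\}$, $c_t(s,a)=as$, $S_1=r$, and
\[
  S_{t+1}=r+\rho(r-A_tS_t),\qquad Y_t=\max\{S_t-r,-1\}.
\]
The bound on $r$ keeps the state in $[-1,1]$. This is an instance of
Sec.~\ref{sec:bounded} with $L^c_t=1$ and $L^P_t=\rho$.

\subsubsection{Certainty equivalent policy}
Let $k_{T+1}=0$ and $k_t=1+\rho k_{t+1}$. Backward induction gives
\[
  V_t(s)=-k_t|s|-r(1+\rho)\sum_{\tau=t+1}^T k_\tau,
\]
because an action with $as=-|s|$ minimizes both terms of $Q_t(s,a)$. Thus
$L_t=k_t$, and we may take $\pi_t(s)=-1$ for $s>0$ and $\pi_t(s)=1$ for $s\le0$.
Again let $\CE_t(h_t)=\pi_t(y_t)$.

\subsubsection{Sub-optimality bound}
Under $\CE$ we have $(S_t,Y_t,A_t)=(r,0,1)$ at all times, so the total cost is
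$Tr$. The constant action $-1$ keeps the state positive, so it agrees with the
optimal state feedback. Hence $W_1(h_1)=V_1(r)$, and the gap is
\[
  Tr+rk_1+r(1+\rho)\sum_{\tau=2}^Tk_\tau=2r\sum_{\tau=1}^Tk_\tau.
\]
This equals the right hand side of~\eqref{eq:noise} at $t=1$. In comparison,
$2\alpha_1=4r\sum_{\tau=1}^Tk_\tau-2rk_1$, which is asymptotically twice as large
as $T\to\infty$.

\section{Analysis}\label{sec:analysis}
Consider the cost of taking one step in the true system and then paying the
abstract value of the state reached:
\[
  q_t(s,a)=c_t(s,a)+\int V_{t+1}(z')\,P^\phi_t(dz'|s,a).
\]
We compare $q_t$ with $V_t$ pointwise and then sum over time.

\subsection{Key lemma}
\begin{lemma}\label{lem:key}
Under Assumptions~\ref{ass:selection} and~\ref{ass:smooth}, for all $t$,
$s\in\mathcal S$, $z\in\tilde{\mathcal S}$, and $a\in\mathcal A$,
\begin{align}
  q_t(s,a)&\ge V_t(z)-G_t\bigl(d(\phi(s),z)\bigr),\label{eq:any}\\
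  q_t(s,\pi_t(z))&\le V_t(z)+G_t\bigl(d(\phi(s),z)\bigr).\label{eq:greedy}
\end{align}
\end{lemma}
\begin{proof}
Let $x=d(\phi(s),z)$ and $v(\cdot)=\int V_{t+1}(z')\,P^\phi_t(dz'|\,\cdot\,,a)$.
By the definition of the abstract MDP,
\begin{align*}
  q_t(s,a)-Q_t(z,a)&=\int[c_t(s,a)-c_t(s',a)]\,\lambda^c(ds'|z)\\
  &\quad+\int[v(s)-v(s')]\,\lambda^P(ds'|z).
\end{align*}
In both integrals, $\phi(s')=z$ almost surely. By Assumption~\ref{ass:smooth}
and~\eqref{eq:was}, the two integrands are then bounded in absolute value by
$F^c_t(x)$ and $L_{t+1}F^P_t(x)$, respectively. Hence
$|q_t(s,a)-Q_t(z,a)|\le G_t(x)$. Finally, $Q_t(z,a)\ge V_t(z)$, with equality for
$a=\pi_t(z)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sandwich}}
Fix $t$ and $h_t$. Write $Z_\tau=\EST_\tau(H_\tau)$, $z_t=\EST_t(h_t)$, and
$D_\tau=d(\phi(S_\tau),Z_\tau)$. Under any policy,
\begin{equation}\label{eq:jensen}
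\begin{aligned}
  \E[D_\tau\,|\,H_\tau]&=\eta_\tau(H_\tau),\\
  \E[G_\tau(D_\tau)\,|\,H_\tau]&\le G_\tau(\eta_\tau(H_\tau)),
\end{aligned}
\end{equation}
where the second line is Jensen's inequality for $F^c_\tau$ and $F^P_\tau$.

For any policy $\mu$ and any $\tau\ge t$, the Markov property shows that
$c_\tau(S_\tau,A_\tau)$ and $q_\tau(S_\tau,A_\tau)-V_{\tau+1}(\phi(S_{\tau+1}))$
have the same expectation given $h_t$. All these terms are bounded. Summing over
$\tau$ and regrouping,
\begin{multline}\label{eq:telescope}
  W^\mu_t(h_t)=\E^\mu\bigl[q_t(S_t,A_t)\bigm|h_t\bigr]\\
  +\sum_{\tau=t+1}^T\E^\mu\bigl[q_\tau(S_\tau,A_\tau)-V_\tau(\phi(S_\tau))\bigm|h_t\bigr].
\end{multline}

\emph{Lower bound.} Let $\mu$ be arbitrary. By~\eqref{eq:any} with $z=z_t$
and~\eqref{eq:jensen}, the first term of~\eqref{eq:telescope} is at least
$V_t(z_t)-G_t(\eta_t(h_t))$. By~\eqref{eq:any} with $z=\phi(S_\tau)$, the term
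with index $\tau>t$ is at least $-G_\tau(0)$. Adding these and taking the infimum
over $\mu$ gives~\eqref{eq:lower}.

\emph{Upper bound.} Let $\mu=\CE$, so that $A_\tau=\pi_\tau(Z_\tau)$ for
$\tau\ge t$. By~\eqref{eq:greedy} with $z=z_t$ and~\eqref{eq:jensen}, the first
term of~\eqref{eq:telescope} is at most $V_t(z_t)+G_t(\eta_t(h_t))$. For $\tau>t$,
\eqref{eq:greedy} with $z=Z_\tau$ gives
\begin{align}
  &q_\tau(S_\tau,A_\tau)-V_\tau(\phi(S_\tau))\notag\\
  &\qquad\le G_\tau(D_\tau)+V_\tau(Z_\tau)-V_\tau(\phi(S_\tau))\notag\\
  &\qquad\le G_\tau(D_\tau)+L_\tau D_\tau.\label{eq:step}
\end{align}
Conditioning on $H_\tau$, using~\eqref{eq:jensen}, and summing
gives~\eqref{eq:upper}. This proves Theorem~\ref{thm:sandwich}.

Theorem~\ref{thm:main} follows because each $G_\tau$ is non-decreasing:
\[
  \beta_t(h_t)\le\sum_{\tau=t}^TG_\tau(\bar\eta_\tau)
  +\sum_{\tau=t+1}^TL_\tau\bar\eta_\tau=\alpha_t.
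\]
\hfill$\square$

\begin{remark}
Inequality~\eqref{eq:any} holds for every action, however it is chosen. The
lower bound therefore also applies to randomized policies and to controllers
that observe the true state from time $t$ on. This is why the future estimation
errors of a competing policy never enter the proof.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:exact}}
If $\phi$ is the identity, reset $F^c_\tau(0)$ and $F^P_\tau(0)$ to zero. The
functions remain concave and non-decreasing, and the claimed bound does not
increase. Assumption~\ref{ass:smooth} still holds, because $d(s,s')=0$ forces
$s=s'$. So in both cases we may assume that $G_\tau(0)=0$ for all $\tau$, and
then $\gamma_t(h_t)=G_t(\eta_t(h_t))$.

Apply~\eqref{eq:any} with $z=Z_\tau$ and~\eqref{eq:greedy} with $z=\phi(S_\tau)$:
\[
  V_\tau(Z_\tau)-G_\tau(D_\tau)\le q_\tau\bigl(S_\tau,\pi_\tau(\phi(S_\tau))\bigr)
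  \le V_\tau(\phi(S_\tau)).
\]
Hence the last line of~\eqref{eq:step} may be replaced by $2G_\tau(D_\tau)$. The
upper bound~\eqref{eq:upper} then holds with $\beta_t(h_t)$ replaced by
\[
  G_t(\eta_t(h_t))+2\sum_{\tau=t+1}^T\E^{\CE}\bigl[G_\tau(\eta_\tau(H_\tau))\bigm|h_t\bigr].
\]
Subtracting~\eqref{eq:lower} completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}
We derived the certainty equivalence bounds of Bozkurt et al.\ from a pointwise
comparison of the true and abstract models and a telescoping sum along the true
state. The estimate enters the argument only through its distance from the
abstract state, so its dynamics play no role. As a by-product, the bound depends
only on the estimation errors of the policy that is actually implemented.
Without abstraction, the same argument gives a bound that is attained for every
horizon.

\end{document}
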